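# Stationary multi-choice bandits with an unknown prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker with discount factor $\delta$ operates $k$ arms at a time in a stationary bandit. She does not know the prior from which the arms are drawn. For any known compact family of light-tailed reward distributions with nonnegative means, she can still earn the Gittins value, per slot and period, up to an error that vanishes uniformly over all priors as $k\to\infty$ and $\delta\to1$, at any relative speed. For log-concave one-parameter exponential families the error is $O((\ln k)^{3/2}/\sqrt k)$ whenever $1/(1-\delta)\ge k^4$. For Bernoulli arms this rate is optimal up to the logarithm. The upper bounds extend to fixed switching costs.

*JEL classification:* D81; D83

*Keywords:* Multi-armed bandits; Gittins index; Empirical Bayes; Minimax regret

## 1. Introduction

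With an unlimited supply of ex ante identical arms, the problem of running $k$ simultaneous experiments separates into $k$ single problems. Bergemann and Välimäki (2001), building on Banks and Sundaram (1992), show that each slot optimally earns the Gittins index of an untried arm. To use this solution, a firm must know the distribution of talent among its applicants. This paper asks whether that knowledge is needed.

The difficulty is that a patient firm cares about very rare applicants. If $T=1/(1-\delta)$, a type of probability $1/T$ can change the optimal rule completely. A firm with $k$ vacancies meets only about $k$ such applicants over its effective horizon, and it recognizes them only if it tests them long enough. One might therefore expect the number of slots needed to learn the rule to grow with $T$.

We show that it does not. For a known compact family of light-tailed reward distributions, the worst-case loss per slot and period vanishes as $\min\{k,T\}\to\infty$ (Theorem 1). For log-concave exponential families, which include the Bernoulli and normal models of job search, the loss is $O((\ln k)^{3/2}/\sqrt k)$ for all $T\ge k^4$ (Theorem 2). The prior is unrestricted, and the policies never return to an abandoned arm. For Bernoulli arms and $T\ge40$, every policy loses at least $1/(640\sqrt k)$ under some prior (Proposition 1). The number of slots is irrelevant to the payoff per slot when the prior is known, but it determines what a patient firm loses when the prior is unknown.

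The question is an empirical Bayes question in the sense of Robbins (1956). The closest earlier work has one slot. Herschkorn et al. (1996) attain the optimal long-run average with Bernoulli arms without using the prior. That guarantee holds prior by prior, and Proposition 1 shows that its discounted counterpart cannot be uniform. Berry et al. (1997), Bonald and Proutière (2013) and Chan and Hu (2018) obtain long-horizon asymptotics for priors with a polynomial tail, and Chan and Hu also give an empirical version of their rule. Limits on adapting to an unknown share of optimal arms appear in de Heide et al. (2021). Streeter (2019) studies experimentally a restart rule that estimates the prior as it runs.

General learning bounds do not give the uniformity sought here. Those of Simchowitz et al. (2021) for misspecified priors grow with the horizon. The horizon-free bounds of Zhang et al. (2022) grow with the number of states, which is infinite in our problem.

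## 2. Basic model

Time is indexed by $t\in\{0,1,\dots\}$ and arms by $i\in\mathbb N$. The types $\theta_i\in\Theta$ are drawn independently from a prior $\pi$. Given the types, the successive trials of arm $i$ yield independent rewards with distribution $G(\cdot\mid\theta_i)$ and mean $\mu_i=\mu(\theta_i)$. We write $S_n$ for the sum of the first $n$ rewards of an arm, whether or not they are all observed.

**Assumption 1.** The set $\Theta\subset\mathbb R^p$ is compact, $\theta\mapsto G(\cdot\mid\theta)$ is continuous in total variation, and $0\le\mu(\theta)\le1$. For some $\sigma\ge1$, we have $\mathbb E_\theta e^{u(x-\mu)}\le e^{\sigma^2u^2/2}$ for all $\theta$ and all $|u|\le1/\sigma$.

This assumption is maintained throughout. It covers, for example, the family of all distributions on a given finite subset of $[0,1]$. By Chernoff's bound, for $0\le\gamma\le1$,

$$\Pr\nolimits_\theta\{\pm(S_n/n-\mu)\ge\gamma\}\le e^{-n\gamma^2/2\sigma^2}. \tag{1}$$

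A *policy* chooses in each period a set $A_t$ of at most $k$ arms, using past rewards and possibly randomizing. It may depend on $k$, $\delta$ and the family $G$, but not on $\pi$. With $T=1/(1-\delta)$, its payoff per slot and period is

$$v(\pi)=\frac1{kT}\,\mathbb E\sum_{t=0}^\infty\delta^t\sum_{i\in A_t}\mu_i .$$

A *rule* is a stopping time $\tau\in\{1,2,\dots,\infty\}$ for a single arm. Let $D(n)=1+\delta+\dots+\delta^{n-1}$ and $D(\infty)=T$, and define

$$W(\tau)=\mathbb E D(\tau),\qquad \lambda(\tau)=\frac{\mathbb E[\mu D(\tau)]}{W(\tau)},\qquad m=m(\pi)=\sup_\tau\lambda(\tau).$$

Note that $1\le W(\tau)\le T$. A slot in which $\tau$ is applied to one untried arm after another earns $T\lambda(\tau)$. The number $m$ is the Gittins index of an untried arm. Theorem 1 of Bergemann and Välimäki (2001) states that the largest $v(\pi)$ attainable with knowledge of $\pi$ is $m(\pi)$. We study the minimax regret

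$$\rho(k,\delta)=\inf_{\text{policies}}\ \sup_\pi\ [m(\pi)-v(\pi)].$$

We need a version of their upper bound that keeps track of turnover. The argument follows Varaiya et al. (1985).

**Lemma 1.** *Suppose that $\mathbb E[(\mu-b)D(\tau)]\le\phi$ for all rules $\tau$. Then every policy, with any finite number of slots, satisfies*

$$\mathbb E\sum_t\delta^t\sum_{i\in A_t}(\mu_i-b)\le\phi X,$$

*where $X$ is the expected discounted number of arms started.*

**Proof.** Fix an arm, and condition on the randomization and on the reward sequences of all other arms. The date $t_n\le\infty$ of the arm's $n$th trial is then a function of its first $n-1$ rewards. If $t_1<\infty$, the numbers $\beta_n=\delta^{t_n-t_1-n+1}$ are nonincreasing and $\beta_1=1$. Hence $\tau_u=\sup\{n:\beta_n>u\}$ is a rule for each $u\in(0,1)$, and

$$\sum_n\delta^{t_n}=\delta^{t_1}\int_0^1D(\tau_u)\,du.$$

The arm contributes at most $\phi\delta^{t_1}$ in conditional expectation. Sum over the arms. □

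## 3. Uniform optimality without the prior

### 3.1. Two examples with Bernoulli arms

We first show that neither patience nor a large number of slots is enough by itself.

**Proposition 1.** *For Bernoulli arms with success probabilities in $[0,1]$:*

1. *$\rho(k,\delta)\ge 1/(640\sqrt k)$ whenever $T\ge40$;*
2. *$\rho(k,\delta)\ge\delta^2/(192T^2)$ for all $k$ and $\delta$.*

**Proof.** (1) Let $\Delta=1/(16\sqrt k)$. Under $\pi_\pm$, let $\mu=0$ with probability $1/2$, let $\mu=1$ with probability $(1\pm\Delta)/2T$, and let $\mu=1/2$ otherwise. Every rule satisfies

$$\mathbb E_\pm[(\mu-\tfrac12)D(\tau)]\le-\tfrac14+\tfrac14(1\pm\Delta)=\pm\Delta/4 .$$

Equality holds for the rule that stops at the first failure, which has $W\le5/2$. It also holds for the rule that keeps an arm forever after an initial success and otherwise drops it at once, which has $W\ge T/4$. Hence

$$m(\pi_+)\ge\tfrac12+\Delta/10,\qquad m(\pi_-)\ge\tfrac12-\Delta/T.$$

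Lemma 1 gives $v(\pi_\pm)\le\frac12\pm\Delta\xi_\pm/4$, where $\xi_\pm=X_\pm/kT$.

The Kullback–Leibler divergence of $\pi_+$ from $\pi_-$ is at most the $\chi^2$ divergence, which is at most $(\Delta/T)^2(4T+4)\le5\Delta^2/T$. We may assume that arms are started in label order, so the decision at date $t$ depends on the first $kt$ arms only. By the inequalities of Pinsker and Jensen,

$$\xi_+-\xi_-\le\frac1T\sum_t\delta^t\sqrt{\frac{5kt\Delta^2}{2T}}\le\Delta\sqrt{5k/2}\le\frac1{10}.$$

The two regrets therefore add up to at least $\Delta(\frac1{10}-\frac1{40}-\frac1{40})=\Delta/20$.

(2) Under $\pi'$, let $\mu$ be $0$ or $1/2$ with equal probabilities. Under $\pi''$, let it be $1/6$ with probability $9/10$ and $1$ otherwise. Both priors have first moment $1/4$ and second moment $1/8$, so the first two rewards of an arm have the same distribution under both. Let $Y$ be the expected number of arms that are operated at dates $0$, $1$ and $2$ and whose first two rewards are $(1,0)$. Then $Y$ is the same under both priors.

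Call the left-hand side of Lemma 1 with $b=m$ the *surplus*. It is nonpositive for every policy. Moreover, $kT(m-v)$ equals $m$ times the expected discounted idle time, minus the surplus.

Under $\pi''$, the arms counted in $Y$ are known to have mean $1/6\le m-1/12$. Simulating their trials from date 2 on, instead of performing them, raises the surplus by at least $\delta^2Y/12$. Hence $kT(m-v)\ge\delta^2Y/12$.

Under $\pi'$, we have $1/4\le m\le1/2-1/4T$. Let $k_0$ be the expected number of arms started at date 0. Using $k$ extra slots, operate forever each of these arms that succeeds at once, and leave all other decisions unchanged. This raises the surplus by at least $\delta^2(k_0/8-Y)/4T$. Adding the loss $m(k-k_0)$ from idle slots gives $kT(m-v)\ge\delta^2(k/8-Y)/4T$.

The claim follows by comparing $Y$ with $k/16$. □

### 3.2. Uniform optimality with many slots

From now on $C$ denotes constants that depend only on $\sigma$. Fix $\varepsilon>0$ below a threshold that depends only on $\sigma$, and suppose that $T\ge\varepsilon^{-8}$. Let

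$$n_0=\lceil\varepsilon^{-2}\ln^2(1/\varepsilon)\rceil,\qquad n_r=8^rn_0 .$$

Let $L$ be the first $n_r$ that is at least $6\sigma^2\varepsilon^{-2}\ln T$. Then $L\le C\varepsilon^{-2}\ln^2T$.

Put $Z=S_L/L$, and let $y$ be the point of $[0,1]$ nearest to $Z$. By (1), $\Pr_\theta\{|Z-\mu|>\varepsilon\}\le T^{-2}$. Hence every rule satisfies

$$|\tilde\lambda(\tau)-\lambda(\tau)|\le2\varepsilon,\qquad\text{where }\tilde\lambda(\tau)=\mathbb E[yD(\tau)]/W(\tau). \tag{2}$$

All rules used by our policies take values in $\{1,\dots,L,\infty\}$. An arm *passes* such a rule if the value is $\infty$. This is known after $L$ trials.

For $b\le1$, the *screening rule* $f_b$ abandons an arm at the first $n_r\le L$ at which $S_{n_r}/n_r<b+2^{-r}\varepsilon$, and otherwise keeps it forever. Declining standards of this kind are used by Grossman and Moshkovitz (2016) and Gong and Sellke (2023). Here they bound the expected time spent on rejected arms independently of $T$.

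**Lemma 2.**

1. *If $\mu(\theta)\ge b+2\varepsilon$, then $\Pr_\theta\{f_b<\infty\}\le\varepsilon^5$.*
2. *For all $\theta$, $\mathbb E_\theta[f_b;\,n_0<f_b<\infty]\le\varepsilon^5$. In particular, $\mathbb E_\theta[f_b;\,f_b<\infty]\le2n_0$.*
3. *If $q_b=\Pr\{f_b=\infty\}$ is at least $n_0/\varepsilon T$, then $\lambda(f_b)\ge b-4\varepsilon$.*

**Proof.** By (1), the probability in part 1 is at most $\sum_r\exp(-8^rn_0\varepsilon^2/2\sigma^2)$.

If an arm is abandoned at $n_{r+1}$, its average has fallen by more than $2^{-r-1}\varepsilon$ since $n_r$. Either the earlier average exceeds $\mu$ by $2^{-r-2}\varepsilon$, or the later one falls short of $\mu$ by that amount. The first expectation in part 2 is thus at most

$$\sum_r2\cdot8^{r+1}n_0\exp(-2^rn_0\varepsilon^2/32\sigma^2).$$

Since $n_0\varepsilon^2\ge\ln^2(1/\varepsilon)$, both sums vanish faster than any power of $\varepsilon$.

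Part 3 is trivial for $b<0$. For $b\ge0$, an arm that passes has $y\ge b$, so $\tilde\lambda(f_b)\ge bq_bT/(q_bT+2n_0)\ge b-2\varepsilon$. Now apply (2). □

**Theorem 1.** *Under Assumption 1, $\rho(k,\delta)\to0$ as $\min\{k,T\}\to\infty$. This is achieved by policies that never return to an abandoned arm.*

**Proof.** In Step 1 we construct a menu of rules that contains a nearly optimal rule for every prior, and whose size is bounded independently of $\delta$. In Step 2 we select from the menu by experiment.

*Step 1.* The functions $\theta\mapsto\Pr_\theta\{\tau\ge n\}$, for $n\le n_0$ and arbitrary $\tau$, are equicontinuous by Assumption 1. By the Arzelà–Ascoli theorem there is a finite set $\mathcal N$ of rules, independent of $\delta$, such that each $\tau$ has a $\tau'\in\mathcal N$ with

$$|\Pr\nolimits_\theta\{\tau\ge n\}-\Pr\nolimits_\theta\{\tau'\ge n\}|\le\varepsilon^5\quad\text{for all }\theta\text{ and all }n\le n_0. \tag{3}$$

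Let $(\tau',b)$ be the rule that equals $\tau'$ if $\tau'<n_0$ and equals $f_b$ otherwise. The menu consists of the rule that never stops and of all $f_b$ and $(\tau',b)$ with $\tau'\in\mathcal N$ and $b\in\varepsilon\mathbb Z\cap[0,1]$. We claim that it contains a rule $a$ with $\lambda(a)\ge m-7\varepsilon$.

We may assume $m\ge2\varepsilon$. Choose $b$ in the grid with $m-3\varepsilon<b\le m-2\varepsilon$. Call a type *high* if $\mu\ge b+2\varepsilon$ and *low* if $\mu<b-\varepsilon$. If the high types have probability at least $2n_0/\varepsilon T$, Lemma 2 shows that $f_b$ will do.

Otherwise choose $\tau$ with $\mathbb E[(\mu-m)D(\tau)]\ge-\varepsilon$, and let $a=(\tau',b)$ with $\tau'$ as in (3). By (3) and Lemma 2,

$$\mathbb E_\theta D(a)\ge\mathbb E_\theta D(\tau)-2\varepsilon^5T\quad\text{for high types.}$$

A low type passes $f_b$ with probability at most $T^{-2}$, so

$$\mathbb E_\theta D(a)\le\mathbb E_\theta D(\tau)+n_0\varepsilon^5+\varepsilon^5+T^{-1}\le\mathbb E_\theta D(\tau)+\varepsilon\quad\text{for low types.}$$

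For the remaining types, $\mu-b+\varepsilon\ge0\ge\mu-m$. Adding the three contributions gives

$$\mathbb E[(\mu-b+\varepsilon)D(a)]\ge\mathbb E[(\mu-m)D(\tau)]-4\varepsilon^5T\cdot\frac{2n_0}{\varepsilon T}-\varepsilon\ge-3\varepsilon .$$

Since $W(a)\ge1$, we obtain $\lambda(a)\ge b-4\varepsilon\ge m-7\varepsilon$.

*Step 2.* Let $F$ be the number of entries in the menu, and let $n=\lceil F^2/\varepsilon^2\rceil$. Test the rules one after another. To test $a$, fill every vacant slot with the next untried arm and apply $a$, but release each arm after at most $L$ trials. Let $(y_i,D_i)$ be the value of $(y,D(a))$ for the $i$th arm, and let $\nu$ be the first index with $\sum_{i\le\nu}D_i\ge nT$.

The value $y_i$ is not observed for an arm that is dropped early. We therefore score each arm by an observable quantity $x_i^*$: its discounted rewards during the test, counted from its own start, plus $\delta^LTy_i$ if it passes. Estimate $\lambda(a)$ by

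$$\hat\lambda(a)=\sum_{i\le\nu}x_i^*\Big/\sum_{i\le\nu}D_i .$$

As in (2), the ratio $\lambda^\circ=\mathbb Ex_i^*/W(a)$ is within $2\varepsilon$ of $\lambda(a)$. Given the type, $x_i^*$ is the sum of a term in $[0,D_i]$ and a martingale term with second moment at most $\sigma^2\mathbb E_\theta D_i$. Hence

$$\mathbb E(x_i^*-\lambda^\circ D_i)^2\le2(T+\sigma^2)W(a)\le4TW(a).$$

By Wald's identities, $\sum_{i\le\nu}(x_i^*-\lambda^\circ D_i)$ has second moment at most $4(n+1)T^2$. Thus $\mathbb E|\hat\lambda(a)-\lambda^\circ|\le3\varepsilon/F$, and the rule $\hat a$ with the highest estimate satisfies $\mathbb E\lambda(\hat a)\ge m-17\varepsilon$.

The estimate is known at most $L$ periods after arm $\nu$ is started, and all arms are then released. One test therefore uses at most $(n+1)T+kL$ units of discounted slot time. After the last test, apply $\hat a$ repeatedly in every slot. The regret is at most

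$$17\varepsilon+F(n+1)/k+FL/T .$$

For fixed $\varepsilon$, the last two terms vanish as $\min\{k,T\}\to\infty$. Since $\varepsilon$ is arbitrary, the theorem follows. □

### 3.3. The rate of convergence

The menu above may be very large. Under the next assumption, a logarithmic number of rules supplies enough data to evaluate all the others.

**Assumption 2.** The distributions $G(\cdot\mid\theta)$ have densities proportional to $e^{\theta x}\omega(x)$, on the line or on a lattice. The function $\omega$ is log-concave, and $\Theta$ is a compact interval in the interior of the natural parameter space. We also allow the full Bernoulli family, including its endpoints.

A *cutoff rule* continues after trial $n<L$ if and only if $S_n\in H_n$, and keeps the arm forever after trial $L$ if and only if $S_L\in H_L$. Each $H_n$ is an upper half-line, possibly empty or the whole line. For a cutoff rule $a$, define

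$$w_a^0(Z)=\mathbb E[D(a\wedge L)\mid Z],\qquad g_a(Z)=\Pr\{a=\infty\mid Z\},\qquad w_a^1=\delta^LTg_a .$$

Then

$$W(a)=\mathbb E[w_a^0+w_a^1],\qquad \tilde\lambda(a)W(a)=\mathbb E[yw_a^0+yw_a^1]. \tag{4}$$

Since $Z$ is sufficient, the functions $w^0_a$, $w^1_a$ and $g_a$ do not depend on the prior.

They are also nondecreasing. Efron (1965) shows that, for independent variables with log-concave densities or lattice probabilities, the conditional expectation of a coordinatewise nondecreasing function given their sum is nondecreasing in the sum. A cutoff rule is such a function of the rewards.

Monotone functions can all be estimated from one sample. Let $\ell=40\ln(1/\varepsilon)$.

**Lemma 3.** *Let $Z_1,\dots,Z_n$ be i.i.d. in $[-\infty,\infty)$ and let $\alpha\in[\varepsilon,1]$. With probability at least $1-\varepsilon^2$, for all $B>0$ and all nondecreasing $\varphi$ with values in $[0,B]$,*

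$$\Big|\frac1n\sum_i\varphi(Z_i)-\mathbb E\varphi(Z_1)\Big|\le\alpha\,\mathbb E\varphi(Z_1)+\frac{B\ell}{\alpha n}.$$

**Proof.** Since $\varphi=\int_0^B1\{\varphi>u\}\,du$, it suffices to treat indicators of upper half-lines. By the quantile transformation, we must show that $|N(x)-x|\le\alpha x+\ell/\alpha$ for all $x\in[0,n]$, where $N(x)$ counts how many of $n$ independent uniform variables lie below $x/n$.

For an integer $x$, put $z=\alpha x+\ell/2\alpha$. Bernstein's inequality gives

$$\Pr\{|N(x)-x|>z\}\le2e^{-z^2/2(x+z)}\le2e^{-\alpha^2x/4-\ell/8}.$$

The sum over $x\ge1$ is at most $8\varepsilon^5/\alpha^2\le\varepsilon^2$. Passing from integer to real $x$ by monotonicity adds at most $2\le\ell/2\alpha$ to the error. □

**Theorem 2.** *Under Assumptions 1 and 2, with $K=\min\{k,T^{1/4}\}$,*

$$\rho(k,\delta)\le C\,\frac{(\ln2K)^{3/2}}{\sqrt K}.$$

*The constant depends only on $\sigma$, and the bound is achieved by a policy that never returns to an abandoned arm.*

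**Proof.** Let $\varepsilon=(\ln2K)^{3/2}/\sqrt K$. Since $\rho\le1$, we may assume that $\varepsilon$ is small. Then

$$T\ge\varepsilon^{-8},\qquad k\ge\varepsilon^{-2}\ln^3(1/\varepsilon). \tag{5}$$

Step 1 finds a level above which arms are rare, and Step 2 shows that we need only compare rules that retain such arms. Steps 3 and 4 evaluate these rules. Step 5 completes the policy, and Step 6 bounds its regret by $C\varepsilon$.

*Step 1: A floor.* Use one slot and leave the others idle. Go through the levels $b=1,1-\varepsilon,\dots$, ending with the first level that is at most $-2\varepsilon$. At each level apply $f_b$ to $N_1=\lceil\varepsilon^6T\rceil$ untried arms in succession. Stop as soon as an arm passes, and release it. Let $b$ be the last level visited, and put $f=f_b$ and $h=b+4\varepsilon>0$.

There are at most $2/\varepsilon$ levels. By Lemma 2, the expected duration is at most $4N_1n_0/\varepsilon+L\le C\varepsilon T$.

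The probability of a pass at some level whose passing probability is below $\varepsilon^2/N_1$ is at most $2\varepsilon$. The probability of completing, without a pass, some level whose passing probability is at least $\ell/N_1$ is at most $2e^{-\ell}/\varepsilon$. The lowest level is of the latter kind.

Outside these two events, $q_b\ge\varepsilon^2/N_1\ge n_0/\varepsilon T$. In addition, either $b=1$ or $q_{b+\varepsilon}<\ell/N_1$, so that $\Pr\{\mu\ge b+3\varepsilon\}\le2\ell/N_1$. Hence, with probability at least $1-C\varepsilon$, the selected $f$ and $h$ satisfy

$$\lambda(f)\ge h-8\varepsilon,\qquad \Pr\{Z\ge h\}\le\frac{2\ell}{N_1}+T^{-2}\le\frac{\varepsilon^{-7}}T, \tag{6}$$

where $Z$ refers to an untried arm.

*Step 2: The candidates.* There is a finite set of cutoff rules such that every cutoff rule agrees with one of them with probability at least $1-T^{-2}$ under every $\theta$. To obtain it, take a finite total variation net for the laws of $L$ rewards, and approximate each half-line under the finitely many laws in the net.

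Add to each rule in this set the requirement $Z\ge h$ for passing. Call the resulting set $\mathcal A$. We claim that

$$\lambda^*\triangleq\max\Big\{h,\ \max_{a\in\mathcal A}\tilde\lambda(a)\Big\}\ge m-4\varepsilon. \tag{7}$$

Let $z=m-4\varepsilon$, and suppose that $z>h$. The posterior after $n$ trials depends only on $S_n$ and increases with it in the likelihood ratio order. So the posterior mean is nondecreasing in $S_n$, and $S_n$ is a stochastically monotone Markov chain. Value iteration shows that the continuation values in the problem $\max_\tau\mathbb E[(\mu-m)D(\tau)]$ are nondecreasing in $S_n$. That problem therefore has a solution $\tau^*$ that continues on upper half-lines, and $\lambda(\tau^*)=m$.

Let $a$ follow $\tau^*$ up to trial $L$, and then keep the arm forever if and only if $Z\ge z$. On every path, $(y-z)D(a)\ge(y-z)D(\tau^*)$. By (2), $\mathbb E[(y-z)D(a)]\ge2\varepsilon$. Since $a$ already requires $Z\ge h$, some member of $\mathcal A$ agrees with it with probability at least $1-T^{-2}$. Replacing $a$ by this member changes the expectation by at most $1/T\le\varepsilon$. This proves (7).

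*Step 3: The first $L$ trials.* Still using one slot, operate $N_0=\lceil L\ell/\varepsilon^2\rceil$ untried arms $L$ times each. This takes at most $C\varepsilon^{-6}\ln^5T\le C\varepsilon T$ periods.

Apply Lemma 3 with $\alpha=\varepsilon$ and $B=L$, and recall that $w_a^0\ge1$. With probability at least $1-\varepsilon^2$, the sample means of $w_a^0$ and $yw_a^0$ are within $2\varepsilon\,\mathbb Ew_a^0$ of their expectations for all $a\in\mathcal A$.

*Step 4: The rare arms.* We define a procedure called a *survey*. Its inputs are a nonempty set $\mathcal B\subset\mathcal A$, scales $s_a\ge1$ for $a\in\mathcal B$, and an accuracy $\alpha\in[\varepsilon,1/12]$. Put

$$U=\max_{a\in\mathcal B}\frac{w_a^1}{s_a},\qquad M=\lceil8\log_2(1/\varepsilon)\rceil,\qquad u_r=2^{-r}T,\qquad I_r=\{u_r<U\le2u_r\}$$

for $r=1,\dots,M$. We have $U\le T$, and $U$ vanishes below $h$. By (6), the values of $Z$ outside $\bigcup_rI_r$ contribute at most $s_au_M\Pr\{Z\ge h\}\le\varepsilon s_a$ to $\mathbb Ew_a^1$.

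The set $\{U>u_r\}$ is the union of the finitely many nested sets $\{w_a^1>u_rs_a\}$, and so it equals one of them. For each nonempty $I_r$ we can therefore choose a *single* rule $a_r\in\mathcal B$ with $w^1_{a_r}>u_rs_{a_r}$ throughout $I_r$. Apply $a_r$ to

$$\nu_r=\lceil\Lambda T/s_{a_r}\rceil\ \text{ untried arms},\qquad\text{where }\Lambda=2M\ell/\alpha^2 .$$

Let $p_r=u_rs_{a_r}/T$, and note that $p_r<g_{a_r}$ on $I_r$. If an arm passes with $Z\in I_r$, record its $Z$ with probability $p_r/g_{a_r}(Z)$. In all other cases record $-\infty$. Conditional on $Z$, an arm's value is then recorded with probability exactly $p_r1\{Z\in I_r\}$.

For each $a\in\mathcal B$, estimate $\mathbb E[w_a^1;Z\in I_r]$ by summing $w_a^1$ over the finite records and dividing by $\nu_rp_r$, as in Horvitz and Thompson (1952). On $I_r$ we have $w_a^1=\min\{w_a^1,2u_rs_a\}$. Apply Lemma 3 to this truncated function, set equal to zero at $-\infty$. Since $\nu_rp_r\ge\Lambda u_r$, the error is at most

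$$\alpha\,\mathbb E[w_a^1;Z\in I_r]+\frac{2u_rs_a\ell}{\alpha\nu_rp_r}\le\alpha\,\mathbb E[w_a^1;Z\in I_r]+\frac{\alpha s_a}M .$$

The same bound holds for $yw_a^1$. Both hold for all $a\in\mathcal B$ and all $r$, except with conditional probability at most $M\varepsilon^2$.

Sum over $r$ and add the estimates from Step 3. If $s_a\le2W(a)$, both quantities in (4) are estimated with error at most

$$2\varepsilon\,\mathbb Ew_a^0+\alpha\,\mathbb Ew_a^1+2\alpha s_a\le6\alpha W(a).$$

The estimate $\hat W(a)$ and the ratio estimate $\hat\lambda(a)$ therefore satisfy

$$\tfrac12W(a)\le\hat W(a)\le\tfrac32W(a),\qquad|\hat\lambda(a)-\tilde\lambda(a)|\le24\alpha. \tag{8}$$

*Step 5: The policy.* Let $\alpha_j=2^{-j}/12$, and let $J$ be the last index with $\alpha_J\ge\varepsilon$. After Steps 1 and 3, conduct rounds $j=0,\dots,J$. Round $j$ is a survey of a set $\mathcal B_j$ with accuracy $\alpha_j$.

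- In round 0, $\mathcal B_0=\mathcal A$, and $s_a$ is the sample mean of $w_a^0$ from Step 3. Arms that pass are released after $L$ trials.
- In later rounds, $s_a$ is the estimate $\hat W(a)$ from round 0. Arms that pass keep their slots forever.

The arms of a round are started as soon as slots are vacant. Once the last one has been started, vacant slots wait for the results, which takes at most $L$ periods. If all slots become permanently occupied, the policy simply stays in that round.

After round $j$, eliminate rules in the manner of Even-Dar et al. (2006):

$$\mathcal B_{j+1}=\Big\{a\in\mathcal B_j:\ \hat\lambda(a)\ge\max\big\{h,\max_{a'\in\mathcal B_j}\hat\lambda(a')\big\}-48\alpha_j\Big\}.$$

If this set is empty, use $f$ for all future arms. If $\mathcal B_{J+1}$ is nonempty, use any one of its members for all future arms.

Say that an *error* occurs if (6) fails or if the bound of Lemma 3 fails in one of its uses. The probability of an error is at most $C\varepsilon+(1+(J+1)M)\varepsilon^2\le C\varepsilon$.

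As long as no error has occurred, all scales satisfy $s_a\le2W(a)$, and (8) holds. A rule with $\tilde\lambda(a)=\lambda^*$, if there is one, is then never eliminated. Every member of $\mathcal B_{j+1}$ has $\tilde\lambda(a)\ge\lambda^*-96\alpha_j$, and $\mathcal B_{j+1}$ can be empty only if $\lambda^*=h$. By (2), (6) and (7), the rules in use satisfy

$$m-\lambda(a)\le C\alpha_j\ \text{ in round }j\ge1,\qquad m-\lambda(a)\le C\varepsilon\ \text{ after the rounds.} \tag{9}$$

*Step 6: The regret.* Call an arm *regular* if it is started after round 0. A regular arm $i$ is started at a date $t_i$ and follows a rule $a_i$, both chosen before any of its rewards are seen. Let $\Omega$ be the discounted slot time that is idle or spent on other arms. Then $kT=\Omega+\sum_i\delta^{t_i}D(a_i)$. Since all means lie in $[0,1]$,

$$kT(m-v)\le\mathbb E\,\Omega+\mathbb E\sum_{i\text{ regular}}\delta^{t_i}W(a_i)\,[m-\lambda(a_i)]. \tag{10}$$

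Arms started after an error contribute at most their expected discounted slot time to the right-hand side. This is at most $kT\cdot C\varepsilon$. Steps 1 and 3 contribute at most $C\varepsilon kT$, and the waiting periods at most $(J+1)kL\le C\varepsilon kT$.

It remains to count the arms started before any error. In round 0 we have $\mathbb Ew_a^0\le2s_a$, so its arms use expected discounted time at most

$$\sum_r\nu_r\,\mathbb Ew^0_{a_r}\le3M\Lambda T\le CM^2\ell T.$$

In round $j\ge1$ we have $W(a)\le2s_a$, so

$$\sum_r\nu_rW(a_r)\le3M\Lambda T=6M^2\ell T/\alpha_j^2 .$$

By (9), this round contributes at most $CM^2\ell T/\alpha_j$ to (10). The sum over all rounds is at most $CM^2\ell T/\varepsilon$, which is at most $C\varepsilon kT$ by (5). The arms started after the rounds contribute at most $C\varepsilon kT$, again by (9). Hence $m-v\le C\varepsilon$ for every prior. □

Combining the upper and lower bounds gives the following.

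**Corollary 1.** *For Bernoulli arms, $k\ge3$ and $T\ge k^4$,*

$$\frac1{640\sqrt k}\le\rho(k,\delta)\le C\,\frac{(\ln k)^{3/2}}{\sqrt k}.$$

*Along any sequence of Bernoulli problems with $\delta\ge1/2$, we have $\rho(k,\delta)\to0$ if and only if both $k\to\infty$ and $\delta\to1$.*

The results also apply when the arms are ex ante identical but not independent.

**Corollary 2.** *Suppose that the types form an infinite exchangeable sequence. Under the assumptions of Theorem 1 or Theorem 2, the corresponding policy satisfies the same regret bound relative to the Bayes-optimal policy.*

**Proof.** By de Finetti's theorem, the types are i.i.d. conditional on a random prior $\pi$. A decision maker who is told $\pi$ earns $\mathbb Em(\pi)$, and this bounds the Bayes-optimal payoff from above. The regret bounds hold for each realization of $\pi$. □

## 4. Switching costs

Suppose now that it costs $c\ge0$ to put an arm into a slot and $d\ge0$ to take it out. The costs are known, and we write $\kappa=c+d$. Regret is measured against the best policy that knows $\pi$ and faces the same costs.

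**Theorem 3.** *For fixed switching costs, Theorem 1 continues to hold under Assumption 1. Under Assumptions 1 and 2, Theorem 2 holds with $C$ replaced by $C(1+\kappa)$.*

**Proof.** Subtract $\kappa/W(\tau)$ from $\lambda(\tau)$ and $\tilde\lambda(\tau)$, and let $m$ be the new supremum of $\lambda$. Then $-\kappa/T\le m\le1$ and $\sup_\tau\mathbb E[(\mu-m)D(\tau)]=\kappa$.

In each slot, every start but the first is preceded by a removal. Any policy therefore pays at least $\kappa X-kd$ in expectation. By Lemma 1, its net payoff per slot and period is at most $m+2\kappa/T$. A policy that never returns to an arm pays at most $\kappa X$. So it suffices to charge our policies $\kappa$ at each start and to compare them with $m$.

In Lemma 2(3) we have $W(f_b)\ge1/\varepsilon$, so the conclusion weakens by at most $\kappa\varepsilon$. In Step 1 of Theorem 1, the rule that never stops covers the case $m<2\varepsilon$. The remaining comparison in that step, and the one leading to (7), hold with $\kappa$ subtracted from both expectations.

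In Step 2 of Theorem 1, subtract $\kappa$ from each score. This adds a term of absolute value at most $\kappa D_i$ to $x_i^*-\lambda^\circ D_i$, and multiplies the bound on the estimation error by at most $1+\kappa$.

In Theorem 2, subtract $\kappa$ from the numerator of $\hat\lambda(a)$. The error in (8) becomes at most $24(1+\kappa)\alpha$. Multiply the elimination margin by $1+\kappa$ as well. Then (9) holds with an additional factor $1+\kappa$.

Finally, each arm occupies a slot for at least one period. Any unit of discounted slot time therefore causes an expected loss of at most $1+\kappa$. All remaining terms in the two regret bounds grow by at most this factor. □

## 5. Conclusion

When the prior is known, the slots of a stationary bandit can be managed separately. When it is unknown, they gain from sharing their experience. Under Assumption 1, a large and patient firm can do almost as well as a fully informed one, and the size it needs does not grow with its horizon. For Bernoulli arms and a sufficiently patient firm, a loss of $\varepsilon$ per slot and period requires about $\varepsilon^{-2}$ slots, and that many suffice up to logarithms.

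Two facts drive the rate. Arms that are not very rare can be studied in a negligible fraction of the horizon. For the rare arms, monotonicity allows a logarithmic number of nearly optimal rules to generate the data for evaluating all others, a property related to coverability in reinforcement learning (Xie et al., 2023). We have not determined whether the logarithm in Theorem 2 is necessary, nor the best exponent of $T$, and we make no claim about computational efficiency.

## References

Banks, J.S., Sundaram, R.K., 1992. Denumerable-armed bandits. Econometrica 60, 1071–1096.

Bergemann, D., Välimäki, J., 2001. Stationary multi-choice bandit problems. Journal of Economic Dynamics and Control 25, 1585–1594.

Berry, D.A., Chen, R.W., Zame, A., Heath, D.C., Shepp, L.A., 1997. Bandit problems with infinitely many arms. Annals of Statistics 25, 2103–2116.

Bonald, T., Proutière, A., 2013. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. Advances in Neural Information Processing Systems 26.

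Chan, H.P., Hu, S., 2018. Infinite arms bandit: optimality via confidence bounds. arXiv:1805.11793.

de Heide, R., Cheshire, J., Ménard, P., Carpentier, A., 2021. Bandits with many optimal arms. arXiv:2103.12452.

Efron, B., 1965. Increasing properties of Pólya frequency functions. Annals of Mathematical Statistics 36, 272–279.

Even-Dar, E., Mannor, S., Mansour, Y., 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. Journal of Machine Learning Research 7, 1079–1105.

Gong, X.-Y., Sellke, M., 2023. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.

Grossman, O., Moshkovitz, D., 2016. Amplification and derandomization without slowdown. IEEE Symposium on Foundations of Computer Science.

Herschkorn, S.J., Peköz, E., Ross, S.M., 1996. Policies without memory for the infinite-armed Bernoulli bandit under the average-reward criterion. Probability in the Engineering and Informational Sciences 10, 21–28.

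Horvitz, D.G., Thompson, D.J., 1952. A generalization of sampling without replacement from a finite universe. Journal of the American Statistical Association 47, 663–685.

Robbins, H., 1956. An empirical Bayes approach to statistics. Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability, vol. 1, 157–163.

Simchowitz, M., Tosh, C., Krishnamurthy, A., Hsu, D., Lykouris, T., Dudík, M., Schapire, R.E., 2021. Bayesian decision-making under misspecified priors with applications to meta-learning. Advances in Neural Information Processing Systems 34.

Streeter, M., 2019. Bayes optimal early stopping policies for black-box optimization. arXiv:1902.08285.

Varaiya, P.P., Walrand, J.C., Buyukkoc, C., 1985. Extensions of the multiarmed bandit problem: the discounted case. IEEE Transactions on Automatic Control AC-30, 426–439.

Xie, T., Foster, D.J., Bai, Y., Jiang, N., Kakade, S.M., 2023. The role of coverage in online reinforcement learning. International Conference on Learning Representations.

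Zhang, Z., Ji, X., Du, S.S., 2022. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. Conference on Learning Theory.
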